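# Absolute Continuity and Time-Uniform Generalization Bounds for Non-Convex SGD without Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic generalization bounds require the law of the learned parameter to stay at finite relative entropy from a prior. For Langevin algorithms, injected noise ensures this. Stochastic gradient descent (SGD) only chooses among finitely many maps, and its law can converge to a singular measure. Existing analyses therefore perturb the output, assume regularity, or give bounds that grow with time. We prove that the data supply the missing regularity. Consider any smooth confining loss, with no assumption on its landscape. Suppose the data have one continuously distributed coordinate, such as a noisy label, on which the gradient depends non-degenerately. For a large sample and a polynomially small step size $\eta$, with high probability, every stationary law of SGD has a density. After a burn-in, the relative entropy of the iterates stays below $(\frac12+\varepsilon)d\log(1/\eta)+O(1)$ forever. This gives time-uniform PAC-Bayesian bounds for the unmodified iterates and any subgaussian test loss. If the population objective is a Morse function, no burn-in is needed and all thresholds are polynomial in the problem parameters. The proof rests on an anti-concentration inequality, valid at all scales, for the derivative of SGD with respect to its data.

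## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample, $f(x,z)$ a training loss with $x\in\mathbb R^d$, and $g=\nabla_xf$. We study SGD with a constant step size,
$$X_{k+1}=X_k-\eta\,g(X_k,Z_{I_k}),\tag{1}$$
where the indices $I_k$ are independent and uniform on $\{1,\dots,n\}$. Given $S$, this is a Markov chain. We denote its kernel by $P_S$ and the law of $X_k$ by $\rho_k^S$. Performance is measured by a test loss $\ell$, which may differ from $f$, through the generalization error
$$G_S(x):=\mathbb E\,\ell(x,Z)-\frac1n\sum_{i=1}^n\ell(x,Z_i).$$
PAC-Bayesian theory bounds $\mathbb E[G_S(X_k)\mid S]$ in terms of $\mathrm{KL}(\rho_k^S\|\pi)$, for a data-independent prior $\pi$. We ask whether this divergence stays bounded as $k\to\infty$.

**Time-uniform bounds for noisy algorithms.** With added Gaussian noise and weight decay, the answer is positive. It follows from logarithmic Sobolev inequalities (Mou et al., 2018) or, for the diffusion, from the monotonicity of relative entropy (Harel et al., 2025). Dupuis et al. (2025), whose work is our starting point, extend the first approach to general Poissonized Markov algorithms.

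**The case of SGD.** Without added noise, three routes have been taken. One can perturb the last iterate and pay for the sensitivity of the loss (Neu et al., 2021; Dupuis et al., 2025, Section 5.2). One can transport the initial density along the trajectory, at a cost that accumulates over time (Clerico et al., 2023). Finally, one can assume regularity. Dupuis et al. (2025, Section 5.4) obtain a bound for Poissonized SGD provided the score of its density grows at most linearly, and they leave this condition unverified. For Lipschitz losses with weight decay, it cannot hold with constants independent of the horizon. It would bound the density from below on every ball, whereas the mass outside a fixed ball tends to zero. Stability arguments avoid densities, but for constant steps and general non-convex losses they also deteriorate with time (Hardt et al., 2016; see the discussion in Zhu et al., 2023).

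**An underlying problem on iterated function systems.** Recursion (1) is an iterated function system with $n$ maps. Its stationary laws can be fractal (Camuto et al., 2021). They include the Bernoulli convolutions (Shirokoff and Zaleski, 2024), some of which are singular (Erdős, 1939). Absolute continuity for almost every parameter is classically proved by transversality (Solomyak, 1995; Bárány et al., 2022). For translations of affine maps, this method requires norms below $1/2$ (Jordan et al., 2007). Other methods treat similarities with ratios near one (Lindenstrauss and Varjú, 2016; Kittle and Kogler, 2024), or surface diffeomorphisms with expansion (Brown et al., 2024). The maps of non-convex SGD fall outside these settings. They are nonlinear, non-conformal, close to the identity, and not contractions.

### 1.1 Contributions

We show that, for typical datasets, the law of non-convex SGD is regular uniformly in time.

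1. We prove a general regularity theorem (Theorem 4). Its dynamical hypothesis is that SGD forgets infinitesimal perturbations with high probability. It requires neither contraction nor mixing.
2. We show that this hypothesis holds with high probability for **every** sufficiently smooth landscape, once the sample is large and $\eta\le n^{-C}$ (Theorem 15). The population objective may have degenerate saddles, flat regions, or manifolds of minima.
3. For Morse landscapes, we obtain polynomial thresholds, with no relation between $n$ and $\eta$ and no burn-in (Theorem 13).
4. We deduce generalization bounds of order $\sqrt{d\log(1/\eta)/n}$, uniformly in time, with no noise, perturbation or Poissonization (Corollary 16).

The idea is to treat the digits of the data below a scale $\delta$ as noise. To first order, they move the iterate by $WU$, where $U$ is the vector of these digits and $W$ is the sensitivity of the iterate to the data. This noise is drawn only once. It nevertheless smooths the law of the iterate, because different index sequences have very different matrices $W$. Proving this last fact at all scales is the main step.

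Our results require $n$ to be at least a multiple of $d$, and Section 5.1 shows that the divergence can be unbounded when $n\le d$. For Lipschitz test losses, covering arguments give a comparable generalization rate. Our bounds control the divergence itself, and hence apply to arbitrary measurable test losses.

**Organization of the paper.** Section 2 collects the tools. Section 3 states the regularity theorem, and Section 4 develops the estimates behind it. Section 5 contains the applications. Omitted proofs are in the appendix.

**Notation.** We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, $\mathrm{TV}$ for the total variation distance, and $\mathrm W_1$ for the Wasserstein distance. The letter $\theta$ always denotes a unit vector of $\mathbb R^d$. The empirical and population objectives are $\hat f=\frac1n\sum_if(\cdot,Z_i)$ and $\bar f=\mathbb Ef(\cdot,Z)$. With $\Lambda\ge2$ as in Assumption 1, $a\lesssim b$ means $a\le\Lambda^Cb$ for an absolute constant $C$.

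## 2 Technical Background

### 2.1 PAC-Bayesian bounds

We call $\ell$ $\Sigma^2$-subgaussian if $\mathbb Ee^{\lambda(\ell(x,Z)-\mathbb E\ell(x,Z))}\le e^{\lambda^2\Sigma^2/2}$ for all $x$ and all $\lambda\in\mathbb R$.

**Theorem 1** (Dupuis and Şimşekli, 2024). *Let $\ell$ be $\Sigma^2$-subgaussian and $\pi$ a data-independent prior. With probability at least $1-\zeta$ over $S$, every $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$ satisfies*
$$\int G_S\,d\rho\le2\Sigma\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log(3/\zeta)}n}.$$

### 2.2 The detail of a measure at a given scale

Let $\varphi_r$ be the uniform density on $[-r/2,r/2]^d$, and set
$$D_r(\mu):=\|\mu*\varphi_r-\mu*\varphi_{2r}\|_{L^1}.$$
This is a variant of the *detail* used by Kittle and Kogler (2024). It is a translation-invariant seminorm, bounded by twice the mass of $\mu$. Since $\|\varphi_r-\varphi_r(\cdot-h)\|_{L^1}\le2\sqrt d\,|h|/r$, two measures of equal mass satisfy
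$$|D_r(\mu)-D_r(\nu)|\le3\sqrt d\;\mathrm W_1(\mu,\nu)/r.\tag{2}$$
We may therefore use a different approximation of $\mu$ at each scale, as Fournier and Printems (2010) and Debussche and Romito (2014) do for stochastic differential equations.

### 2.3 Splitting a density

The next lemma is a form of the classical splitting of Doeblin and Nummelin.

**Lemma 2.** *Let $Y$ have a density $p$ whose total variation on $\mathbb R$ is at most $\Lambda$. Let $U$ take values in $[-1,1]$, and let $\delta>0$. Then the law of $Y$ is a mixture in which, with weight at least $1-2\delta\Lambda$, we have $Y=Y^0+\delta U$, where $Y^0$ is independent of $U$ and $p>0$ on $[Y^0-\delta,Y^0+\delta]$.*

**Proof.** Let $p_\delta(y)=\inf_{|y'-y|\le\delta}p(y')$. The difference $p(y)-p_\delta(y)$ is at most the variation of $p$ on $[y-\delta,y+\delta]$, so $\int p_\delta\ge1-2\delta\Lambda$. The convolution of $p_\delta$ with the law of $\delta U$ is at most $p$. Take $Y^0$ with density proportional to $p_\delta$. ∎

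## 3 Regularity of the Law of SGD

### 3.1 Main assumptions and notations

A data point is a pair $Z=(A,Y)$, where $A$ is arbitrary and $Y$ lies in a closed interval $\mathcal Y\subseteq\mathbb R$. The parameter lies in a closed ball $\mathbb B$ centered at the origin.

**Assumption 1.** *For some $\Lambda\ge\max(2,d)$, the radius of $\mathbb B$ lies in $[1,\Lambda]$ and the following hold.*

- **(H.1) Smoothness.** *For each $a$, the map $(x,y)\mapsto g(x,a,y)$ is $C^2$ on $\mathbb B\times\mathcal Y$. It and its first two derivatives have norm at most $\Lambda$, and $\|D_xg\|\le1$.*
- **(H.2) Confinement.** *$\langle x,g(x,z)\rangle\ge1/\Lambda$ for all $x\in\partial\mathbb B$ and all $z$.*
- **(H.3) A continuous coordinate.** *Given $A$, the variable $Y$ has a density with total variation at most $\Lambda$ on $\mathbb R$.*
- **(H.4) Initialization.** *$X_0$ is independent of $S$. It has a $C^1$ density $u_0$, supported in the interior of $\mathbb B$, with $\int|\nabla u_0|\le\Lambda$.*

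The bound $\|D_xg\|\le1$ only fixes the unit of $\eta$. For $\eta\le\Lambda^{-5}$, the iterates stay in $\mathbb B$. Indeed, a step taken within distance $1/(4\Lambda^2)$ of $\partial\mathbb B$ decreases the norm, and any other step is too short to exit. The assumption remains true when $\Lambda$ is increased.

The applications also use the following condition.

**Assumption 2** (Non-degeneracy). *$\mathbb E\langle\theta,\partial_yg(x,Z)\rangle^2\ge1/\Lambda$ for all $x\in\mathbb B$ and all $\theta$.*

For example, fit a smooth model $h(x,a)$ to labels $h_*(A)+Y$, using the square loss and weight decay. Then $\partial_yg=-\nabla_xh$, so Assumption 2 says that the Gauss–Newton matrix is positive definite. The label noise is part of the dataset and is never resampled. The assumptions do not restrict the landscape: any smooth confining $\bar f$ arises, after rescaling, from $f=\bar f(x)-y\langle a,x\rangle$ with $Y$ small and centered.

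For $s\le t$, let $J_{s,t}$ be the Jacobian of $X_s\mapsto X_t$, that is, the ordered product of the matrices $I-\eta D_xg(X_k,Z_{I_k})$ for $s\le k<t$.

**Definition 3** (Regular dataset). *Let $\alpha\in(0,1]$, $\kappa\ge1$, $T_0\in\mathbb N$, and $T:=\lceil\kappa\log(1/\eta)/\eta\rceil$. The dataset $S$ is regular if the following hold.*

- **(R.1)** *For all $x\in\mathbb B$ and all $\theta$, at least $\alpha n$ indices satisfy $|\langle\theta,\partial_yg(x,Z_i)\rangle|>1/\Lambda$.*
- **(R.2)** *From every starting point in $\mathbb B$, with probability at least $1-\eta^{10}$ over the indices,*
$$\max_{T_0\le s\le T_0+T}\|J_{s,T_0+2T}\|\le\eta^3.$$

Here $\kappa$ acts as a condition number and $T_0$ as a burn-in time. Condition (R.2) allows several wells and several stationary laws. We let $\mathcal M_S$ consist of the laws $\rho_k^S$ with $k\ge2T_0$, together with all stationary laws of $P_S$ on $\mathbb B$.

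### 3.2 The regularity theorem

**Theorem 4.** *For every $\varepsilon\in(0,1/2]$ there is $K=K(\varepsilon)$ with the following property. Suppose that Assumption 1 holds, that $\kappa\le\Lambda$, $\alpha\ge1/\Lambda$ and $T_0\le\eta^{-2}$, and that*
$$n\ge K\kappa d/\alpha,\qquad\eta\le\Lambda^{-K}.$$
*Let $0<r\le\eta^{1/2+\varepsilon}$. Then, outside an event of probability at most $r^d$, if $S$ is regular, every $\mu\in\mathcal M_S$ has a density $u$, and for all $h\in\mathbb R^d$,*
$$\int u\log u\le d\log\frac1r+1,\qquad\mathrm{TV}(\mu,\mu*\delta_h)\le\eta^{\varepsilon/400}+\frac{\sqrt d\,|h|}r.\tag{3}$$
*In particular, for almost every regular dataset, all stationary laws are absolutely continuous.*

In the proof of this theorem, including Section 4 and Appendices A and B, we set
$$\omega:=\eta^{\varepsilon/100},\qquad m_0:=\lceil\omega^{-3}\rceil,\qquad K':=K\varepsilon/500.$$
We take $K$ so large that $K'\ge10^5$, and that every quantity of the form $(K\Lambda\log(1/\eta))^{O(1)}$ appearing below is at most $\omega^{-1/4}$. The theorem reduces to an estimate at a single scale.

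**Proposition 5.** *In the setting of Theorem 4, outside an event of probability at most $2r^{3d}$, if $S$ is regular, every $\mu\in\mathcal M_S$ satisfies*
$$D_r(\mu)\le e(r):=\omega^{1/2}r^{\varepsilon/600}+2\eta^6r^{\eta^{3/2}}.$$

**Proof of Theorem 4.** Apply Proposition 5 at the scales $r_j=2^{-j}r$ for $j\ge1$. The failure probabilities sum to at most $r^d$. Put $e_j=\sum_{i>j}e(r_i)$. Then
$$\sum_{j\ge0}e_j=\sum_{i\ge1}i\,e(r_i)\le C\big(\omega^{1/2}\varepsilon^{-2}+\eta^3\big)\le\frac{\omega^{1/4}}{10d}.$$
Hence $\mu*\varphi_{r_j}$ is Cauchy in $L^1$. So $\mu$ has a density $u$, and $\|u-\mu*\varphi_{r_j}\|_{L^1}\le e_j$. The case $j=0$ gives the second inequality in (3).

Since $\mu*\varphi_{r_j}\le r_j^{-d}$, we also have $\mu(u>2r_j^{-d})\le2e_j$. Therefore
$$\int u\log u\le\log(2r^{-d})+d\log2\sum_{j\ge0}\mu(u>2r_j^{-d})\le d\log\frac1r+1.$$
The last claim follows by letting $r\to0$. ∎

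## 4 Controlling the Sensitivity to the Data

Fix $\delta>0$ and an integer $R$. Apply Lemma 2 to each $Y_i$ given $A_i$, with $U_i$ the mean of $R$ independent uniform variables on $[-1,1]$. Call $i$ *free* if $Y_i$ is drawn as $Y_i^0+\delta U_i$, and *frozen* otherwise. Conditioning on everything except $U=(U_i)_{i\text{ free}}$ confines $S$ to a *box* of side $2\delta$.

A box is *admissible* if it has at most $\alpha n/2$ frozen indices and contains a dataset $\tilde S=(\tilde Z_i)$ satisfying (R.1). Since (R.1) is an open condition, $\tilde S$ can be chosen measurably. In an admissible box, for all $x$ and $\theta$, the set
$$\mathcal I(x,\theta):=\{i\text{ free}:|\langle\theta,\partial_yg(x,\tilde Z_i)\rangle|>1/\Lambda\}$$
has at least $\alpha n/2$ elements.

### 4.1 Averaging over a box

The next lemma is a second-moment argument in the style of Kaufman's (1968) proof of Marstrand's projection theorem.

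**Lemma 6.** *Let $(p_w)$ be finitely many non-negative weights of total mass at most one. Suppose that $\nu_U=\sum_wp_w\delta_{c_w+M_wU}$ is supported in the centered ball of radius $2\Lambda$ for all $U$. Let $r\le\sqrt\eta$ and $r\le s\le1$. Assume that, for all $|\xi|\ge1/s$,*
$$\sum_{w,w'}p_wp_{w'}\exp\Big(-\frac{|\xi^\top(M_w-M_{w'})|^2}{6R}\Big)+e^{-R/6}\le r^{12d}.\tag{4}$$
*Then $D_r(\nu_U)\lesssim r/s+s$ with probability at least $1-r^{6d}$ over $U$.*

To verify (4), we start from the fluctuations in how often each sample is drawn.

**Lemma 7.** *Let $N_i$ count the occurrences of $i$ among $m\le1/\eta$ uniform indices. If $|\mathcal I|\ge\alpha n/2$ and $m\min(\lambda,1)\ge\omega^{-2}$, then for all real numbers $c_i$,*
$$\mathbb E\exp\Big(-\lambda\sum_{i\in\mathcal I}(N_i-c_i)^2\Big)\le\eta^{K'\kappa d}.$$

### 4.2 Anti-concentration at one scale

For a *word* $w=(I_0,\dots,I_{m-1})$, let $F_w(x)$ be the iterate $X_m$ started from $x$. Its sensitivity to $y=(y_1,\dots,y_n)$ is the $d\times n$ matrix
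$$W_w(x):=\eta^{-1}D_yF_w(x)=-\sum_{k<m}J_{k+1,m}\,\partial_yg(X_k,Z_{I_k})\,e_{I_k}^\top.\tag{5}$$
If $w$ is followed by $w'$, the chain rule gives
$$W_{ww'}(x)=D_xF_{w'}(F_wx)\,W_w(x)+W_{w'}(F_wx).\tag{6}$$

**Lemma 8.** *Let $L_m:=9m\Lambda^3e^{3\eta m}$. For words of length at most $m$, we have $\|W_w\|\le L_m$. The second derivative of $F_w$ in $(x,y)$ is at most $\eta L_m$ for the norm $\max(|x|,\|y\|_\infty)$. Moreover, $|F_w(x)-F_w(x')|\ge|x-x'|/L_m$ and $|D_xF_w^\top\theta|\ge1/L_m$.*

Note that $L_T\le\eta^{-5\kappa}$ and $L_{bT}\le L_T^b$. Now fix an admissible box. A tilde indicates evaluation at $\tilde S$, with the frozen columns deleted in the case of $\tilde W$.

**Lemma 9.** *Let $m\in\{m_0,T\}$, and let $v$ be a row vector. Let $E(\theta,v)$ be the set of words of length $m$ such that $|\theta^\top\tilde W_w(x)-v|\le1$ for some $x\in\mathbb B$. Then a uniform word lies in $E(\theta,v)$ with probability at most $\eta^{K'\kappa d/2}$.*

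### 4.3 Anti-concentration at all scales

Split a word of length $m=bT$ into blocks $w_1,\dots,w_b$ of length $T$, and fix its starting point $x$. Let $x_j$ and $W_j$ be the position and the sensitivity after $j$ blocks. By (6),
$$W_j=O_j+W_{w_j}(x_{j-1}),\qquad O_j:=J_{(j-1)T,\,jT}\,W_{j-1}.$$
Thus $O_j$ is what remains of the earlier blocks. We call the word *good for $x$* if $\|\tilde O_j\|\le1/2$ for at least $b/2$ values of $j$.

**Proposition 10.** *For all $b\ge1$, $x$, $\theta$ and $v$,*
$$\mathbb P\big(w\text{ is good for }x,\ |\theta^\top\tilde W_w(x)-v|\le\eta^{25\kappa b}\big)\le\eta^{K'\kappa db/5}.$$

The proof reads the word backwards. The final position and sensitivity, known to high precision, force every block with small $O_j$ into a set of the kind in Lemma 9.

**Proof.** We drop the tildes. Put $L=L_m$ and $a=\eta^{25\kappa b}\le L^{-5}$. Cover $\mathbb B$ by at most $(6\Lambda/a)^d$ cells of diameter at most $a$. Fix a cell, and let $\mathcal H$ be the set of words that end in this cell and satisfy $|\theta^\top W_w(x)-v|\le a$.

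Fix $j$ and a suffix $\sigma=w_{j+1}\cdots w_b$. If some prefix of $j$ blocks completes $\sigma$ to a word of $\mathcal H$, choose one. Let $(x',W')$ be the position and sensitivity at the end of that prefix, and define
$$\phi=D_xF_\sigma(x')^\top\theta,\qquad\theta_\sigma=\phi/|\phi|,\qquad v_\sigma=\theta_\sigma^\top W'.$$
These quantities depend on the word only through $\sigma$.

Let $w\in\mathcal H$ have suffix $\sigma$. Both $F_\sigma(x_j)$ and $F_\sigma(x')$ lie in the cell, so $|x_j-x'|\le La$. By (6) and Lemma 8,
$$|\phi^\top(W_j-W')|\le2a+\|D_xF_\sigma(x_j)-D_xF_\sigma(x')\|\,\|W_j\|+\|W_\sigma(x_j)-W_\sigma(x')\|\le2L^3a.$$
Since $|\phi|\ge1/L$, we obtain $|\theta_\sigma^\top W_j-v_\sigma|\le2L^4a\le1/2$. If also $\|O_j\|\le1/2$, it follows that $w_j\in E(\theta_\sigma,v_\sigma)$.

Reveal the blocks from last to first. By Lemma 9, each event $\{w_j\in E(\theta_\sigma,v_\sigma)\}$ has conditional probability at most $\eta^{K'\kappa d/2}$. (We take the event to be empty when no prefix exists.) A good word of $\mathcal H$ realizes at least $b/2$ of these events. Summing over cells and over subsets of blocks bounds the probability by
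$$(6\Lambda/a)^d\,2^b\,\eta^{K'\kappa db/4}\le\eta^{(K'/4-27)\kappa db}\le\eta^{K'\kappa db/5}.\qquad∎$$

Condition (R.2) is used only to show that most words are good.

**Lemma 11.** *Let $S$ satisfy (R.2), and let $x$ have law $\nu P_S^{T_0}$ for some probability measure $\nu$. Then $\|O_j\|>1/4$ for more than $b/2$ values of $j$ with probability at most $\eta^{6+\eta b/(48\kappa)}$.*

## 5 Applications

### 5.1 Sanity check: mean estimation

Let $f(x,z)=|x-ya|^2/2$, with $A$ uniform on the unit sphere, $Y$ independent and uniform on $[0,1]$, and $\mathbb B$ of radius $2$. Condition (R.2) holds with $\kappa=3$ and $T_0=0$. By the Vapnik–Chervonenkis inequality, (R.1) holds with $\alpha=1/4$ with high probability, once $n\ge Cd$ and $\Lambda\ge10\sqrt d$. So Theorem 4 applies as soon as $n$ is a large enough multiple of $d$. This example also shows the limits of the theorem.

*The order of the sample size is optimal.* If $n\le d$, the affine hull of the points $Y_iA_i$ contains any fixed point with probability zero. Hence any fixed prior $\pi$ almost surely gives it zero mass. The law $\rho_k^S$ is supported within $4(1-\eta)^k$ of this hull, so $\mathrm{KL}(\rho_k^S\|\pi)\to\infty$.

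*The exponent $1/2$ is optimal.* The stationary law has variance at most $\eta$. Therefore $\int u\log u\ge\frac d2\log\frac d{2\pi e\eta}$, and translates by $|h|\gg\sqrt\eta$ are nearly singular with respect to it.

*Removing the exceptional datasets is hard.* For $d=1$, with half of the points at each of $\pm1$, the dataset is regular and the stationary law is a rescaled Bernoulli convolution of parameter $1-\eta$. A statement for every regular dataset would thus contain the classical problem of absolute continuity for all parameters near one.

### 5.2 Morse landscapes

Gradient noise drives SGD away from non-degenerate saddles (Pemantle, 1990; Ge et al., 2015). We need the following quantitative version.

**Proposition 12.** *Let Assumption 1 hold, and let $\gamma\in[1/\Lambda,1]$. Suppose that, for all $x\in\mathbb B$ and all $\theta$:*

- **(M.1)** *if $|\nabla\hat f(x)|\le1/\Lambda$, all eigenvalues of $\nabla^2\hat f(x)$ have modulus at least $\gamma$;*
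- **(M.2)** *$\frac1n\sum_i\langle\theta,g(x,Z_i)\rangle^2\ge1/\Lambda$.*

*If $\eta\le\Lambda^{-C}$ for a large absolute constant $C$, then (R.2) holds*

- *(a) with $\kappa=20/\gamma$ and some $T_0\lesssim\log(1/\eta)/\eta$;*
- *(b) with some $\kappa\lesssim1$ and $T_0=0$.*

**Theorem 13** (Morse landscapes). *Let Assumptions 1 and 2 hold. Suppose that all eigenvalues of $\nabla^2\bar f(x)$ have modulus at least $1/\Lambda$ whenever $|\nabla\bar f(x)|\le1/\Lambda$. For $\varepsilon\in(0,1/2]$, there is $C=C(\varepsilon)$ such that the following holds for $n\ge\Lambda^C$, $\eta\le\Lambda^{-C}$ and $r\le\eta^{1/2+\varepsilon}$. With probability at least $1-r^d-e^{-n/\Lambda^C}$, all stationary laws and all $\rho_k^S$, $k\ge0$, have densities satisfying (3).*

### 5.3 Arbitrary smooth landscapes

If $\bar f$ is degenerate, the condition number of $\hat f$ at its critical points can grow with $n$. However, Theorem 4 tolerates a condition number up to order $n/d$, and sampling fluctuations keep it well below this level. The next lemma is a quantitative Sard theorem in the spirit of Yomdin (1983).

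**Lemma 14.** *Let Assumptions 1 and 2 hold, let $\bar f\in C^{10d+2}(\mathbb B)$, and put $\gamma=n^{-9/10}$. With probability $1-o(n^{-1/4})$, all eigenvalues of $\nabla^2\hat f(x)$ have modulus at least $\gamma$ whenever $|\nabla\hat f(x)|\le\gamma^2$.*

This leads to our main result.

**Theorem 15** (Arbitrary landscapes). *Let Assumptions 1 and 2 hold, let $\bar f\in C^{10d+2}(\mathbb B)$, and let $\varepsilon\in(0,1/2]$. There is $C$, depending only on $\varepsilon$, and there is $n_0$, depending also on the learning problem, such that the following holds for $n\ge n_0$ and $\eta\le n^{-C}$. With probability at least $1-n^{-1/4}$, all stationary laws and all $\rho_k^S$ with $k\ge\eta^{-1-\varepsilon}$ have densities satisfying (3) with $r=\eta^{1/2+\varepsilon}$.*

**Proof.** By Lemma 18 in the appendix, (R.1) holds with $\alpha=1/(4\Lambda^3)$, and the averages in (M.2) are bounded below by a constant, except with probability exponentially small in $n$. Now replace $\Lambda$ by $n^2$. Lemma 14 gives (M.1) with $\gamma=n^{-9/10}$. Proposition 12(a) then gives (R.2) with $\kappa=20n^{9/10}$ and $2T_0\le\eta^{-1-\varepsilon}$. Since $\kappa=o(n)$ and $\alpha$ is constant, we have $n\ge K\kappa d/\alpha$ for large $n$, and Theorem 4 applies. ∎

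### 5.4 Generalization bounds for SGD

**Corollary 16.** *Let $\ell$ be measurable and $\Sigma^2$-subgaussian, and take $\varepsilon=1/4$. The bound*
$$\mathbb E[G_S(X_k)\mid S]\le2\Sigma\sqrt{\frac{d\log(1/\eta)+2\log(3/\zeta)}n}$$
*holds*

- *in the setting of Theorem 15, simultaneously for all $k\ge\eta^{-5/4}$, with probability at least $1-\zeta-n^{-1/4}$;*
- *in the setting of Theorem 13, simultaneously for all $k\ge0$, with probability at least $1-2\zeta-e^{-n/\Lambda^C}$.*

**Proof.** Let $\pi$ be uniform on $\mathbb B$. By (3), $\mathrm{KL}(\rho_k^S\|\pi)\le d\log(2\Lambda/r)+1$. Take $r=\eta^{3/4}$ in the first case and $r=\eta^{3/4}\zeta^{1/d}$ in the second. The divergence is then at most $d\log(1/\eta)+\log(1/\zeta)$, and Theorem 1 applies. ∎

Two further consequences follow from (3). First, on the events of Theorems 13 and 15, every stationary law has Hausdorff dimension $d$. In this regime, the dimension used by Camuto et al. (2021) is therefore the ambient one. Second, taking $r=\eta^{1/2+\varepsilon}$ and averaging over a Gaussian vector $h$ gives
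$$\mathrm{TV}\big(\rho_k^S,\ \rho_k^S*\mathcal N(0,\sigma^2I_d)\big)\le\eta^{\varepsilon/400}+d\,\sigma\,\eta^{-1/2-\varepsilon}.$$
So, almost up to $\sigma=\sqrt\eta$, the perturbed iterate of Neu et al. (2021) and Dupuis et al. (2025) is statistically indistinguishable from the true one. Its sensitivity terms are then small for every bounded loss.

## 6 Conclusion and Future Work

We proved that a continuous coordinate in the data makes the law of non-convex SGD regular, uniformly in time. PAC-Bayesian bounds therefore apply to the algorithm as it is run. No assumption on the landscape is needed beyond smoothness and confinement.

**Future work.** Our analysis is restricted to small steps, and does not address the edge of stability, where (R.2) may fail. Assumption 2 excludes singular parametrizations, such as networks with inactive neurons, where SGD can collapse onto invariant subspaces. Regularity relative to those subspaces would be the natural substitute. We also do not know whether the burn-in of Theorem 15 is necessary.

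## Appendix A. Omitted proofs of Section 3

We prove Proposition 5, using the results of Section 4. In Steps 1 and 2 we choose a window length $m$ and parameters $\delta,R,s$.

In both steps, $\delta\le\min(\omega^4,r^{\varepsilon/40})$. Hence more than $\alpha n/2$ indices are frozen with probability at most
$$(4e\delta\Lambda/\alpha)^{\alpha n/2}\le\delta^{\alpha n/4}\le r^{3d}.$$
A box containing no regular dataset needs no attention, so we condition on an admissible box. We apply Lemma 6 at each point of an $r^2$-net of $\mathbb B$. The net has at most $r^{-3d}$ points, so the total failure probability is at most $2r^{3d}$.

**Step 1: coarse scales, $\eta^{3/2}\le r\le\eta^{1/2+\varepsilon}$.** Set
$$m=\max\Big(m_0,\Big\lceil\frac{r^2}{\eta^2\omega^{14}}\Big\rceil\Big),\quad\sigma=\eta\sqrt m,\quad\delta=\sqrt{\frac{\omega r}\sigma},\quad s=\frac r\omega,\quad R=\Big\lceil\frac1\omega\Big\rceil.$$
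Then $\sigma\ge r\omega^{-7}$, $\eta m\le1/2$ and $s\le\omega$. Also $\sigma\eta m\le\omega r$. Indeed, the left side is at most $3\eta^2\omega^{-9/2}$ if $m=m_0$, and at most $3r\eta^{2\varepsilon}\omega^{-21}$ otherwise.

Start SGD and full-batch gradient descent $(\bar x_k)$ from a net point $x$. Let $\Delta_k=X_k-\bar x_k$ and $h_i=g(\cdot,Z_i)-\nabla\hat f$. From $\mathbb E|\Delta_{k+1}|^2\le(1+\eta)^2\mathbb E|\Delta_k|^2+\eta^2\Lambda^2$, we get $\mathbb E|\Delta_k|\lesssim\sigma$ for $k\le m$. Next,
$$\Delta_m=-\eta\sum_i\Big(N_i-\frac mn\Big)g(x,Z_i)-\eta\sum_{k<m}\big[h_{I_k}(X_k)-h_{I_k}(x)\big]-\eta\sum_{k<m}\big[\nabla\hat f(X_k)-\nabla\hat f(\bar x_k)\big].$$
The second term is a martingale with increments $\lesssim\eta^2m$. So the last two terms have expected norm $\lesssim\sigma\eta m$.

In the first term, replace $g(x,Z_i)$ by its first-order expansion in $y_i$ at $\tilde Z_i$. The error is a sum of $m$ independent centered vectors of norm $\lesssim\eta\delta^2$, so its expected norm is $\lesssim\sigma\delta^2=\omega r$.

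Thus $\delta_xP_S^m$ is within $\mathrm W_1$-distance $\lesssim\omega r$ of a translate of a measure $\nu_U$ as in Lemma 6. The columns of $M_w$ are $-\eta\delta(N_i-m/n)\,\partial_yg(x,\tilde Z_i)$, for $i$ free. For $|\xi|\ge1/s$,
$$\frac{|\xi^\top(M_w-M_{w'})|^2}{6R}\ge\lambda\sum_{i\in\mathcal I(x,\xi/|\xi|)}(N_i-N_i')^2,\qquad\lambda:=\frac{\eta^2\delta^2}{6Rs^2\Lambda^2}.$$
Here $\lambda m=\sigma\omega^3/(6Rr\Lambda^2)\ge\omega^{-2}$. By Lemma 7, the left side of (4) is at most $\eta^{K'\kappa d}+e^{-R/6}\le\eta^{18d}\le r^{12d}$. Lemma 6 and (2) give $D_r(\delta_xP_S^m)\lesssim\omega$. Since $F_w$ is $e^{\eta m}$-Lipschitz, (2) extends this bound from the net to all of $\mathbb B$.

**Step 2: fine scales, $r<\eta^{3/2}$.** Put $t=r/\eta\le\sqrt\eta$, so that $t^3\le r\le t$. Set
$$\delta=t^{3/5},\quad s=\eta t^{9/10},\quad R=\lceil t^{-1/10}\rceil,\quad b=\Big\lfloor\frac{\log(1/t)}{250\kappa\log(1/\eta)}\Big\rfloor.$$
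If $b\ge1$, take $m=bT$, and note that $t^{1/250}\le\eta^{\kappa b}\le t^{1/500}$. If $b=0$, take $m=m_0$, call every word good, and note that $\eta^\kappa\le t^{1/250}$. In both cases $L_m\le t^{-1/10}$. Proposition 10 and Lemma 9, respectively, give
$$\mathbb P\big(w\text{ is good for }x,\ |\theta^\top\tilde W_w(x)-v|\le t^{1/10}\big)\le t^{40d}.\tag{7}$$

For a net point $x$, let $\nu_U$ be the law of $\tilde F_w(x)+\eta\tilde W_w(x)(y-\tilde y)$, restricted to good words. Here $M_w=\eta\delta\tilde W_w(x)$. By Lemma 8, this linearization is within $2\eta L_m\delta^2\le2rt^{1/10}$ of $F_w(x)$.

Let $|\xi|\ge1/s$, and apply (7) with $\theta=\xi/|\xi|$ and $v=\theta^\top\tilde W_{w'}(x)$. Outside the event in (7), good words satisfy $|\xi^\top(M_w-M_{w'})|\ge t^{-1/5}$. The left side of (4) is therefore at most
$$t^{40d}+\exp(-t^{-3/10}/12)+\exp(-t^{-1/10}/6)\le t^{36d}\le r^{12d}.$$
By Lemma 6 and (2), the good words contribute $\lesssim t^{1/10}$ to $D_r(\delta_{x'}P_S^m)$, for every $x'\in\mathbb B$ within $r^2$ of $x$.

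It remains to bound the mass of the other words when $b\ge1$. Each $O_j$ is a difference of two sensitivities, the second evaluated at $x_{j-1}$, which is $L_m$-Lipschitz in $(x,y)$. By Lemma 8, passing from $(x,\tilde S)$ to $(x',S)$ changes $O_j$ by at most $4L_m^2\delta\le1/4$. So a word that is not good for $x$ realizes, for $(x',S)$, the event of Lemma 11. Averaging over $x'$ gives, for every probability measure $\nu$,
$$D_r(\nu P_S^{T_0+m})\le\Lambda^{O(1)}t^{1/10}+2\eta^{6}r^{\eta/(72000\kappa^2)}\le e(r).$$
The bound of Step 1 also implies $D_r(\nu P_S^{T_0+m})\le e(r)$ at coarse scales.

**Step 3: early iterates.** Stationary laws have the form $\nu P_S^{T_0+m}$, and so does $\rho_k^S$ when $k\ge\max(2T_0,2m)$. For $k<2m$ we use the initial density.

Each map $F=x-\eta g(x,Z_i)$ is a diffeomorphism from the interior of $\mathbb B$ onto its image. It satisfies $\|DF^{-1}\|\le(1-\eta)^{-1}$ and $|\nabla\log\det DF|\le2\eta d\Lambda$. By a change of variables, the densities $u_k$ of $\rho_k^S$ satisfy
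$$\int|\nabla u_{k+1}|\le\frac1{1-\eta}\Big(\int|\nabla u_k|+2\eta d\Lambda\Big).$$
Hence $D_r(\rho_k^S)\lesssim r(1+\eta m)e^{4\eta m}$. This is $\lesssim r$ at coarse scales and $\lesssim rL_m^2\le t^{4/5}$ at fine scales. In both cases it is at most $e(r)$. ∎

## Appendix B. Omitted proofs of Section 4

**Proof of Lemma 6.** We have $|\sin u/u|\le\exp(-\min(u^2,1)/6)$. So the characteristic function of $U_i$ at $u$ has modulus at most $\exp(-\min(u^2/R,R)/6)$. Expanding the square, (4) yields $\mathbb E|\hat\nu_U(\xi)|^2\le r^{12d}$ for $|\xi|\ge1/s$.

Fix an even Schwartz function $\psi$ on $\mathbb R$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Let $v=\nu_U*\varphi_r$, and let $v_j$ be its convolution with $s^{-1}\psi(\cdot/s)$ in the $j$-th coordinate. By Plancherel's theorem,
$$\mathbb E\|v-v_j\|_{L^2}^2\le r^{12d}\|\varphi_r\|_{L^2}^2=r^{11d}.$$
The cube $[-4\Lambda,4\Lambda]^d$ has volume at most $r^{-d}$. By the Cauchy–Schwarz and Markov inequalities, with probability at least $1-dr^{10d-2}\ge1-r^{6d}$, every $v-v_j$ has $L^1$ norm at most $r$ on this cube. Outside the cube, its $L^1$ norm is at most $\int_{|u|\ge1/s}|\psi|\le Cs$.

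Since $\|\partial_jv_j\|_{L^1}\le C/s$, translating $v$ by $re_j/2$ changes it by at most $C(r/s+s)$ in $L^1$. Finally, $\varphi_{2r}$ is the convolution of $\varphi_r$ with the uniform law on $\{\pm r/2\}^d$. Summing over $j$ proves the claim. ∎

**Proof of Lemma 7.** We may assume $\lambda\le1$. The $N_i$ are independent Poisson variables of mean $m/n$, conditioned on their sum being $m$. That event has probability at least $1/(e\sqrt m)$.

Let $N$ be one such Poisson variable and $G$ a standard Gaussian. Let $V$ be the distance from $\sqrt{2\lambda}\,G$ to $2\pi\mathbb Z$. Its density is at most $2\big((4\pi\lambda)^{-1/2}+(2\pi)^{-1}\big)\le\lambda^{-1/2}$, and $1-\cos V\ge V^2/5$. With $\beta=\lambda m/(5n)$, we get
$$\mathbb Ee^{-\lambda(N-c)^2}=\mathbb Ee^{i\sqrt{2\lambda}G(N-c)}\le\mathbb Ee^{-\frac mn(1-\cos V)}\le\int_0^1e^{-\beta u^2}du\le\int_0^1\frac{du}{(1+2\beta u^2/3)^{3/2}}=\frac1{\sqrt{1+2\beta/3}}.$$
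The expectation in the lemma is thus at most $e\sqrt m\,(1+\lambda m/(8n))^{-\alpha n/4}$. This bound decreases in $n$, so we may replace $n$ by $K\kappa d/\alpha\le1/(8\omega)$. The result is at most $\eta^{-1}\omega^{K\kappa d/4}\le\eta^{K'\kappa d}$. ∎

**Proof of Lemma 8.** The bound on $W_w$ follows from (5). In a direction of norm one, the first derivative of the iterate satisfies $|\dot X_{k+1}|\le(1+\eta)|\dot X_k|+\eta\Lambda$, so $|\dot X_k|\le2\Lambda e^{\eta m}$. The second derivative in two such directions satisfies
$$|\ddot X_{k+1}|\le(1+\eta)|\ddot X_k|+\eta\Lambda(3\Lambda e^{\eta m})^2,$$
which gives the bound $\eta L_m$. The lower bounds hold because each step shrinks distances by a factor of at least $1-\eta\ge e^{-2\eta}$. ∎

**Proof of Lemma 9.** We drop the tildes. Write $w=w'w''$, where $w''$ has length $m_0$, and condition on $w'$. Take $1/L_T$-nets of $\mathbb B$ and of the ball of radius $2$. There are at most $(15\Lambda L_T^2)^d$ pairs of net points.

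Suppose that $w\in E(\theta,v)$. Replace its starting point by a net point $\bar x$, and put $x'=F_{w'}(\bar x)$. Replace $D_xF_{w''}(x')^\top\theta$ by a net point $\phi$. By (6) and Lemma 8, each replacement costs at most $1$, so
$$|\phi^\top W_{w'}(\bar x)+\theta^\top W_{w''}(x')-v|\le3.$$
Let $N$ be the count vector of $w''$. By (5), the vector $\theta^\top W_{w''}(x')$ is within $\Lambda^{O(1)}\eta m_0^2\le1$ of $\big(-N_i\langle\theta,\partial_yg(x',Z_i)\rangle\big)_i$. Therefore
$$\sum_{i\in\mathcal I(x',\theta)}(N_i-c_i)^2\le16\Lambda^2,$$
where the $c_i$ are determined by $w',\bar x,\phi,\theta,v$. Lemma 7 with $\lambda=\Lambda^{-2}$ and a union bound give probability at most $e^{16}(15\Lambda L_T^2)^d\eta^{K'\kappa d}\le\eta^{K'\kappa d/2}$. ∎

**Proof of Lemma 11.** Call block $j\ge2$ *calm* if $\|J_{s,jT}\|\le\eta^3$ for all $(j-2)T\le s\le(j-1)T$. We have $O_1=0$, and we declare block $1$ calm. By (5) and (6), a calm block satisfies
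$$\|O_j\|\le\eta^3(\|O_{j-1}\|+\Lambda T).$$
Every block satisfies the same inequality with $\eta^{-3\kappa}$ in place of $\eta^3$.

Let $Q_j$ be the positive part of $\log(4\|O_j\|)/\log(1/\eta)$. Since $\Lambda T\le\eta^{-3/2}$, calm blocks satisfy $Q_j\le(Q_{j-1}-1)_+$, and the others satisfy $Q_j\le Q_{j-1}+5\kappa$. So the number of $j$ with $Q_j>0$ is at most $6\kappa$ times the number of blocks that are not calm. On the event of the lemma, more than a fraction $1/(12\kappa)$ of the blocks are therefore not calm.

Put $q=\lceil T_0/T\rceil+2\le2/\eta$. The same fraction is exceeded in some non-empty residue class modulo $q$. Such a class has size $b'\ge b/(2q)$. By (R.2) and the Markov property, each of its blocks fails to be calm with probability at most $\eta^{10}$, conditionally on the earlier blocks of the class. Let
$$k=\lceil b'/(12\kappa)\rceil\ge\max\big(1,\eta b/(48\kappa)\big).$$
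The class contains $k$ blocks that are not calm with probability at most $\binom{b'}k\eta^{10k}\le(12e\kappa\eta^{10})^k\le\eta^{8+k}$. Summing over the $q$ classes proves the claim. ∎

## Appendix C. Omitted proofs of Section 5

### C.1 Proof of Proposition 12

**Step 1: geometry.** Put $\varrho=\Lambda^{-8}$. By (H.2), $|\nabla\hat f|\ge\Lambda^{-2}$ on $\partial\mathbb B$. So points with gradient below $1/(2\Lambda^2)$ are at distance at least $1/(2\Lambda^2)$ from the boundary. The Hessian is $\Lambda$-Lipschitz, so by (M.1), distinct critical points are at least $\Lambda^{-2}$ apart.

If $|\nabla\hat f(x)|<\varrho/(4\Lambda)$, the map $x'\mapsto x'-\nabla^2\hat f(x)^{-1}\nabla\hat f(x')$ is a contraction of the ball of radius $\varrho/2$ around $x$. That ball therefore contains a critical point. We call *saddle* any critical point that is not a local minimum. Below, $\Delta$ denotes the increment over one step from $x$.

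**Step 2: a local Lyapunov function.** Place the origin at a saddle. Let $\Pi_-$ and $\Pi_+$ project onto the negative and positive eigenspaces of its Hessian. Set
$$Q(x)=|\Pi_-x|^2-\frac{|\Pi_+x|^2}{2\Lambda^3},\qquad c=\frac1{2\Lambda^4},\qquad M=\frac{64\Lambda^2}c.$$
We have $\mathbb E\Delta Q=-\eta\langle\nabla Q,\nabla\hat f\rangle+\eta^2\,\mathbb EQ(g)$. For $|x|\le3\varrho$, the first term is at least $c\eta|x|^2$, by (M.1) and Taylor's formula. By (M.2), $\mathbb EQ(g)\ge1/(2\Lambda)$. Thus
$$\mathbb E\Delta Q\ge c\eta(|x|^2+\eta),\qquad(\Delta Q)^2\le8\Lambda^2\eta^2(|x|^2+\eta)\le\eta^2.$$

Let $\psi=h(Q)$, where $h(q)=\operatorname{arsinh}(q/(M\eta))$. Then $h'=(M^2\eta^2+q^2)^{-1/2}$ and $|h''|\le h'/(M\eta)$. In particular, $h'$ changes by a factor of at most $2$ during a step. Define $\beta(x)=c\eta\,h'(Q(x))(|x|^2+\eta)$. Taylor's formula gives
$$\mathbb E\Delta\psi\ge\beta/2,\qquad\mathbb E(\Delta\psi)^2\le\beta,\qquad\beta\ge c\eta/M.$$
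Moreover, $|\Delta\psi|\le1$, and $|\psi|\le\log(1/\eta)$ within distance $1$ of the saddle.

**Step 3: reaching a minimum.** For each saddle, take a $1/\varrho$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ within distance $\varrho$ and to $0$ beyond $2\varrho$. For a large absolute constant $C_1$, define
$$\Psi=\Lambda^{C_1}\log(1/\eta)\,\hat f-\sum_{\text{saddles}}\chi\psi.$$
A step from $x$ to $x'$ involves at most one saddle, and $\Delta(\chi\psi)=\chi(x)\Delta\psi+\psi(x')\Delta\chi$. The last term is $\lesssim\eta\log(1/\eta)$ in modulus, and it vanishes when $x$ is within $\varrho/2$ of a saddle. Also, $\mathbb E\Delta\hat f\le-\eta|\nabla\hat f|^2+\eta^2\Lambda^2$.

Let $x$ be farther than $\varrho/2$ from every local minimum. Either $x$ is within $\varrho/2$ of a saddle, or $|\nabla\hat f(x)|\ge\varrho/(4\Lambda)$ by Step 1. In both cases,
$$\mathbb E\Delta\Psi\le-\frac{\chi\beta}4-\frac{c\eta}{8M},\qquad\mathbb E(\Delta\Psi)^2\le2\chi\beta+\Lambda^{O(1)}\eta^2\log^2\frac1\eta,\qquad|\Delta\Psi|\le2.$$
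Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{\Delta\Psi/8}\le1-c\eta/(128M)$. The oscillation of $\Psi$ is $\lesssim\log(1/\eta)$. So there is $k_0\lesssim\log(1/\eta)/\eta$ such that, from any start, the chain comes within $\varrho/2$ of a local minimum by time $k_0$, with probability at least $1-\eta^{11}$.

**Step 4: staying and contracting.** Place the origin at that minimum. Within distance $\varrho$, we have $\nabla^2\hat f\succeq(3\gamma/4)I$. Until the chain leaves this ball, $|X_k|^2-k\eta^2\Lambda^2$ is a supermartingale with increments at most $\eta$ in modulus. By Azuma's maximal inequality, the chain leaves within $\eta^{-3/2}$ steps with probability at most $\exp(-\varrho^4/(8\sqrt\eta))\le\eta^{11}$.

Inside such a ball, $\mathbb E|(I-\eta D_xg)v|^2\le(1-\eta\gamma)|v|^2$. Let $\mathcal E$ be the event that the chain lies in these balls at all times in $[k_0,\eta^{-3/2}]$. Then $\mathbb P(\mathcal E)\ge1-2\eta^{11}$, and
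$$\mathbb E\big[\|J_{s,t}\|^2\mathbf 1_{\mathcal E}\big]\le d\,e^{-\eta\gamma(t-s)},\qquad k_0\le s\le t\le\eta^{-3/2}.$$

For (a), take $T_0=k_0$ and $\kappa=20/\gamma$. By Markov's inequality, the failure probability in (R.2) is at most $2\eta^{11}+(T+1)d\eta^{14}\le\eta^{10}$. For (b), use $\|J_{s,2T}\|\le e^{\eta k_0}\|J_{\max(s,k_0),2T}\|$. The same computation then applies with $\kappa=\big(20+2\eta k_0/\log(1/\eta)\big)/\gamma$. ∎

### C.2 From the population to the sample

**Lemma 17.** *Under Assumptions 1 and 2, $|\mathbb Ee^{i\langle\xi,g(x,Z)\rangle}|\le1-\Lambda^{-C}\min(|\xi|^2,1)$ for all $x\in\mathbb B$ and all $\xi$. In particular, $\mathbb E\langle\theta,g(x,Z)\rangle^2\ge\Lambda^{-C}$.*

**Proof.** Let $\theta=\xi/|\xi|$. By Assumption 2, $|\langle\theta,\partial_yg\rangle|>1/\Lambda$ with probability at least $1/(2\Lambda^3)$. Apply Lemma 2 with $U$ uniform and $\delta=1/(8\Lambda^4)$. With probability at least $1/(4\Lambda^3)$, the variable $Y$ is then conditionally uniform on an interval of length $2\delta$ on which $|\langle\theta,\partial_yg\rangle|\ge1/(2\Lambda)$.

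In that case, $V=\langle\theta,g\rangle$ has a conditional density at most $\Lambda/\delta$, supported in an interval of length at most $1$. Let $u=\Lambda^{-C}\min(|\xi|,1)$. The variable $|\xi|V$ lies within $u$ of any given coset of $2\pi\mathbb Z$ with conditional probability at most $1/2$. Its conditional characteristic function thus has modulus at most $1-u^2/10$, which proves the first claim. The second follows by letting $\xi\to0$. ∎

**Lemma 18.** *Let Assumptions 1 and 2 hold, and let $0<u\le\Lambda^{-C}$ for a large absolute constant $C$. With probability at least $1-u^{-Cd}e^{-nu^2/\Lambda^C}$, the following hold. The gradients and Hessians of $\hat f$ and $\bar f$ differ by at most $u$ on $\mathbb B$. Condition (R.1) holds with $\alpha=1/(4\Lambda^3)$. The averages in (M.2) are at least $\Lambda^{-C}$.*

**Proof.** Consider the functions $\langle\theta,g\rangle$, $\langle\theta,D_xg\,\theta\rangle$, $\langle\theta,g\rangle^2$ and $\langle\theta,\partial_yg\rangle^2$. They are bounded and Lipschitz in $(x,\theta)$, with constants $\lesssim1$. By Hoeffding's inequality on a net, their empirical means are uniformly within $u$ of their expectations, with the stated probability. Lemma 17 then gives the last claim. The empirical mean of $\langle\theta,\partial_yg\rangle^2$ is at least $3/(4\Lambda)$, and each term is at most $\Lambda^2$. This gives (R.1). ∎

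**Proof of Theorem 13.** Apply Lemma 18 with $u=\Lambda^{-C}$. Then (R.1), (M.1) and (M.2) hold with $\Lambda$ replaced by a fixed power of itself. Proposition 12(b) gives (R.2) with $T_0=0$ and $\kappa\lesssim1$. Increase $\Lambda$ once more, so that it exceeds $\kappa$ and $1/\alpha$, and apply Theorem 4. ∎

### C.3 Proof of Lemma 14

In this proof, constants may depend on the learning problem but not on $n$. Put $u=n^{-1/2}\log n$. The event of Lemma 18 has probability $1-o(1/n)$. Let $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ be the singular values of $\nabla^2\bar f(x)$, and define the deterministic weight
$$p(x)=\mathbf 1\{|\nabla\bar f(x)|\le2u\}\prod_{i<d}(\sigma_i(x)+u).$$

**Step 1: a degenerate point occupies volume.** Work on the event of Lemma 18. Suppose that $|\nabla\hat f(x)|\le\gamma^2$ and that $H=\nabla^2\hat f(x)$ has an eigenvalue of modulus below $\gamma$. Consider the ellipsoid of points $x+h$ with
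$$|(\sqrt{H^2}+\gamma I)h|\le\gamma^2.$$
On it, $|h|\le\gamma$ and $|\nabla\hat f|\le C\gamma^2$. It lies in $\mathbb B$, by (H.2). Its volume is at least $c\gamma^{2d-1}/\prod_{i<d}(\sigma_i(H)+\gamma)$, and this product is at most $Cp(x+h)$ throughout the ellipsoid. Therefore
$$\int_{\mathbb B}p(x')\,\mathbf 1\{|\nabla\hat f(x')|\le C\gamma^2\}\,dx'\ge c\,\gamma^{2d-1}.\tag{8}$$

**Step 2: a small-ball estimate.** Fix $x'$, put $a=Cn\gamma^2$, and let $G$ be a standard Gaussian vector. By Lemma 17,
$$\mathbb P\big(|n\nabla\hat f(x')|\le a\big)\le2\,\mathbb Ee^{-|n\nabla\hat f(x')|^2/(2a^2)}\le2\,\mathbb Ee^{-cn\min(|G|^2/a^2,\,1)}\le C(\gamma^2\sqrt n)^d.$$

**Step 3: the total weight.** Cover $\mathbb B$ by $Cn^{1/10}$ cubes of side $n^{-1/(10d)}$. On the part of $\mathbb B$ in each cube, Taylor's formula gives a polynomial map $\Phi$ of degree $10d$ with
$$|\nabla\bar f-\Phi|+\|\nabla^2\bar f-D\Phi\|\le C/n\le u.$$
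Hence, on this set,
$$p\le C\,\mathbf 1\{|\Phi|\le3u\}\sum_{j=0}^{d-1}u^{d-1-j}\sum_{\mathfrak m}|\mathfrak m|,$$
where $\mathfrak m$ ranges over the $j\times j$ minors of $D\Phi$.

Fix a minor, and fix the $d-j$ variables that do not index its columns. The minor is then the Jacobian of a polynomial map from $\mathbb R^j$ to $\mathbb R^j$. By Bézout's theorem, each value has at most $(10d)^j$ non-degenerate preimages. The area formula thus bounds the integral of $|\mathfrak m|$ over $\{|\Phi|\le3u\}$, within the cube, by $Cu^j$. Summing over minors and cubes gives $\int_{\mathbb B}p\le Cn^{1/10}u^{d-1}$.

By Steps 2 and 3 and Markov's inequality, (8) has probability at most
$$C\gamma^{1-2d}(\gamma^2\sqrt n)^d\,n^{1/10}u^{d-1}=Cn^{-3/10}(\log n)^{d-1}=o(n^{-1/4}).\qquad∎$$
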